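\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathbb U}
\newcommand{\sfp}{\mathsf p}

\title{A short proof of moment convergence \\ for ratios of Cox-type intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Muni Toke and Yoshida proved that, in their ratio model for order flows, the quasi-maximum likelihood and quasi-Bayesian estimators are asymptotically normal with convergence of all moments. We give a short proof of this theorem. Apart from basic calculus for counting processes, it quotes only the martingale central limit theorem. The general large deviation theory of quasi-likelihood analysis, Sobolev's embedding, and the moment inequalities for martingales and mixing processes are replaced by one pointwise bound on the likelihood ratio and an integration over a small ball. The proof also needs less: a single second moment takes the place of the polynomial and exponential moments of all orders assumed originally.
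\end{abstract}

\section{Introduction}

Orders of different types reach a limit order book at rates that rise and fall together with the activity of the market. The ratio model of \citet{MTY2020a} represents this activity by an unspecified random factor common to all intensities, and estimates the effect of covariates from a partial likelihood in which this factor cancels. The main theorem of that paper, its Theorem 3.1, says that the rescaled errors of the quasi-maximum likelihood estimator and of the quasi-Bayesian estimator converge to a Gaussian law together with all their moments.

The difficulty lies in the moments. For concave log likelihoods, the limit law alone follows from the convexity arguments of \citet{AG1982} and \citet{HP1993}. To reach the moments, \citet{MTY2020a} follow the program of \citet{IH1981} in the form developed by \citet{Yoshida2011}. They first prove four families of $L^p$ estimates, two of them uniform in the parameter, using the Burkholder--Davis--Gundy inequality, a moment inequality of \citet{Rio2017} for mixing processes, and Sobolev's embedding. They then apply Theorems 3, 4 and 10 and Lemma 2 of \citet{Yoshida2011}, which supply a polynomial type large deviation inequality and its consequences for the two estimators. \citet{MTY2020b} use the same theory for marked processes. \citet{Yoshida2021} streamlines it, but still requires uniform $L^p$ estimates and takes the large deviation inequality from the 2011 paper. In other models, \citet{NN2012} obtain moment convergence of $Z$-estimators from H\"older's and Minkowski's inequalities, and \citet{Nguyen2026} obtains it for maximum likelihood estimators of diffusions from $L^p$ bounds and compactness of the parameter set. These two routes avoid the large deviation inequality, but they rest on moment estimates of high order.

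In this work we prove the theorem, for both estimators, without any such estimate. Let $\Z_T(u)$ be the partial likelihood ratio at the local parameter $u$. The proof has two ideas.
\begin{enumerate}
\item A supermartingale bounds $E[\Z_T(u)^{1/4}]$ in terms of the Laplace transform of a time integral. By Jensen's inequality, it is enough to look at the integrand at about $|u|$ equally spaced times. These times are far apart, so the definition of mixing shows that $E[\Z_T(u)^{1/4}]$ decreases faster than any power of $|u|$.
\item The field $\Z_T$ changes by at most a factor $e$ on a small random ball around $u$. Integration over this ball turns the bound in mean into a pathwise bound. It follows that each power of either rescaled error is dominated by a random variable with bounded \emph{first} moment.
\end{enumerate}
The individual devices are classical. Fractional moments of likelihood ratios, and the use of a small ball to bound the Bayesian denominator, go back to \citet{IH1981}; see \citet{Kutoyants2009} for Poisson processes. The supermartingale is the one associated with the Hellinger process \citep[Chapter IV]{JS2003}. Jensen's inequality over interlaced sums is taken from \citet[Section 5]{Hoeffding1963}, and the factorization under mixing is of the type of \citet{VR1959}. The local computations of Lemma \ref{lem:local} are standard and close to those of \citet{MTY2020a}. Our contribution is the combination in Lemmas \ref{lem:mean} and \ref{lem:path}.

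Section \ref{sec:model} recalls the model. Section \ref{sec:likelihood} states the theorem and its analogue for repeated measurements, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:proofs} contains the proofs, which use no result from the papers just discussed.

\section{Model description}
\label{sec:model}

Fix integers $\bar i,\bar j\geq1$ and put $\mathbb I=\{0,\ldots,\bar i\}$ and $\sfp=\bar i\,\bar j$. On a filtered probability space, let $\lambda_0$ be a nonnegative predictable process, the baseline intensity, and let $\X$ be a predictable process of covariates in $\R^{\bar j}$. The counting processes $N^i$, $i\in\mathbb I$, have no common jumps and have intensities
\begin{equation}
\lambda^i(t)=\lambda_0(t)\exp\big(\X(t)\cdot\vartheta^{*i}\big),\qquad \vartheta^{*i}\in\R^{\bar j}.
\end{equation}
Thus $\tilde N^i_t=N^i_t-\int_0^t\lambda^i(s)\,ds$ is a local martingale. We write $N=\sum_iN^i$ and $\Lambda=\sum_i\lambda^i$.

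A vector $\theta\in\R^\sfp$ is split into blocks $\theta^1,\ldots,\theta^{\bar i}\in\R^{\bar j}$, and we always set $\theta^0=0$. The parameter to be estimated is $\theta^*$, with blocks $\theta^{*i}=\vartheta^{*i}-\vartheta^{*0}$. The intensity ratios depend only on $\theta^*$ and the covariates:
\begin{equation}
\lambda^i(t)=\rho^i(\X(t),\theta^*)\Lambda(t),
\qquad\text{where}\qquad
\rho^i(x,\theta)=\frac{\exp(x\cdot\theta^i)}{\sum_{k\in\mathbb I}\exp(x\cdot\theta^k)}.
\label{eq:ratio}
\end{equation}

\section{Likelihood analysis}
\label{sec:likelihood}

The parameter set $\Theta\subset\R^\sfp$ is bounded and open and contains $\theta^*$. It need not be convex. The prior density $\varpi$ is continuous on $\Theta$ and bounded away from $0$ and $\infty$.

\subsection{Case of stationary covariates}

For observations on $[0,T]$, the log partial likelihood is
\begin{equation}
\mathbb H_T(\theta)=\sum_{i\in\mathbb I}\int_0^T\log\rho^i(\X(t),\theta)\,dN^i_t\qquad(\theta\in\R^\sfp).
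\label{eq:H}
\end{equation}
A quasi-maximum likelihood estimator (QMLE) $\hat\theta^M_T$ is any measurable maximizer of $\mathbb H_T$ over $\overline\Theta$. The quasi-Bayesian estimator (QBE) is
\begin{equation}
\hat\theta^B_T=\frac{\int_\Theta\theta\exp(\mathbb H_T(\theta))\varpi(\theta)\,d\theta}{\int_\Theta\exp(\mathbb H_T(\theta))\varpi(\theta)\,d\theta}.
\end{equation}
Their rescaled errors are $\hat u^{\sf A}_T=\sqrt T(\hat\theta^{\sf A}_T-\theta^*)$, ${\sf A}\in\{M,B\}$.

Let ${\sf J}(x,\theta)$ be the symmetric matrix whose quadratic form is the variance
\begin{equation}
u\cdot{\sf J}(x,\theta)u=\sum_{i}\rho^i(x,\theta)(x\cdot u^i)^2-\Big(\sum_{i}\rho^i(x,\theta)\,x\cdot u^i\Big)^2.
\label{eq:J}
\end{equation}
This is ${\sf V}_0(x,\theta)\otimes x^{\otimes2}$ in the notation of \citet{MTY2020a}. The information matrix is $\Gamma=E[{\sf J}(\X(0),\theta^*)\Lambda(0)]$. With $\mathcal B_I=\sigma\{\lambda_0(t),\X(t);\,t\in I\}$, the mixing coefficient is
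\begin{equation}
\alpha(h)=\sup_{t\geq0}\ \sup_{A\in\mathcal B_{[0,t]},\,B\in\mathcal B_{[t+h,\infty)}}\big|P[A\cap B]-P[A]P[B]\big|.
\end{equation}
The original hypotheses are the following.
\begin{description}
\item[{[A1]}] $(\lambda_0,\X)$ is stationary, and $\lambda_0(0)$ and $\exp(|X_j(0)|)$, $1\le j\le\bar j$, have moments of all orders, where the $X_j$ are the components of $\X$.
\item[{[A2]}] $\alpha(h)=O(h^{-L})$ as $h\to\infty$, for every $L>0$.
\item[{[A3]}] $\det\Gamma>0$.
\end{description}
We use only the following consequence of [A1], which H\"older's inequality gives at once.
\begin{description}
\item[{[A1$'$]}] The law of $(\lambda_0(t),\X(t))$ does not depend on $t$, and $E[(1+|\X(0)|^2)\Lambda(0)]<\infty$.
\end{description}
The next statement therefore contains Theorem 3.1 of \citet{MTY2020a}.

\begin{theorem}
\label{thm:main}
Assume {\rm[A1$'$]}, {\rm[A2]} and {\rm[A3]}, and let $\zeta$ be a standard Gaussian vector in $\R^\sfp$. For ${\sf A}\in\{M,B\}$ and every continuous $f:\R^\sfp\to\R$ of at most polynomial growth,
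\begin{equation}
E\big[f(\hat u^{\sf A}_T)\big]\to E\big[f(\Gamma^{-1/2}\zeta)\big]\qquad(T\to\infty).
\label{eq:main}
\end{equation}
\end{theorem}

See Appendix \ref{app:main} for the proof.

\begin{example}
Take $\bar i=\bar j=1$. Let $(\lambda_0,\X)$ be the left-continuous process that is drawn afresh from a law on $(0,\infty)\times\{-1,1\}$ at time $0$ and at each point of a Poisson process of rate one. Then $\alpha(h)\le e^{-h}$ and $\Gamma=e^{\theta^*}(1+e^{\theta^*})^{-2}E[\Lambda(0)]$. Theorem \ref{thm:main} applies as soon as $\lambda_0(0)$ has a finite mean. All moments of the rescaled errors thus converge even if the market activity has infinite variance, a case that [A1] excludes.
\end{example}

\subsection{Repeated measurements}

Suppose now that the data come from $T$ trading periods $I^{(k)}=[O_k,C_k]$ of equal length, with $0\le O_1<C_1\le O_2<\cdots$. The estimators are defined as before, the integral in \eqref{eq:H} being taken over $I^{(1)}\cup\cdots\cup I^{(T)}$. Put $\mathcal X_k=(\lambda_0(t),\X(t))_{t\in I^{(k)}}$, let $\alpha^{\mathcal X}$ be the strong mixing coefficient of the sequence $(\mathcal X_k)$, and let $\Gamma=E\int_{I^{(1)}}{\sf J}(\X(t),\theta^*)\Lambda(t)\,dt$. The hypotheses become:
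\begin{description}
\item[{[C1$'$]}] The $\mathcal X_k$ have the same law, and $E\int_{I^{(1)}}(1+|\X(t)|^2)\Lambda(t)\,dt<\infty$.
\item[{[C2]}] $\alpha^{\mathcal X}(h)=O(h^{-L})$ as $h\to\infty$, for every $L>0$.
\item[{[C3]}] $\det\Gamma>0$.
\end{description}

\begin{theorem}
\label{thm:repeated}
Under {\rm[C1$'$]}, {\rm[C2]} and {\rm[C3]}, the conclusion of Theorem \ref{thm:main} holds for repeated measurements.
\end{theorem}

\citet[Theorem 3.2]{MTY2020a} state this under stronger moment conditions and omit the proof. Appendix \ref{app:repeated} gives the few changes that it requires.

\section{Conclusion}
\label{sec:conclusion}

Moment convergence in the ratio model follows from a pointwise bound on $E[\Z_T(u)^{1/4}]$ and a crude bound on the gradient of $\log\Z_T$. The first uses only mixing and non-degeneracy, and the second only a second moment. The shortcut is available because the ratios are the true conditional probabilities of the order types, which is what produces the supermartingale. The theory of \citet{Yoshida2011} also covers contrast functions that lack this property, and our argument does not replace it there.

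\appendix

\section{Mathematical proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

For $u\in\R^\sfp$, set
\[
\ell_T(u)=\mathbb H_T(\theta^*+T^{-1/2}u)-\mathbb H_T(\theta^*),\qquad
\Z_T(u)=e^{\ell_T(u)},\qquad
\Delta_T=\partial\ell_T(0).
\]
Let $\U_T=\sqrt T(\Theta-\theta^*)$ and $R=1+\sup_{\theta\in\Theta}|\theta-\theta^*|$. We consider only $T\geq1$ so large that $\U_T$ contains the unit ball. The letter $C$ denotes positive constants that do not depend on $T$, $u$ or $\omega$. Matrices carry the operator norm.

Mixing enters through one inequality. If $U$ and $V$ take values in $[0,1]$ and are measurable for $\mathcal B_{[0,t]}$ and $\mathcal B_{[t+h,\infty)}$ respectively, then
\begin{equation}
\big|E[UV]-E[U]E[V]\big|\le\alpha(h).
\label{eq:cov}
\end{equation}
To see this, write $U=\int_0^11_{\{U>a\}}\,da$, and likewise for $V$.

We quote the martingale central limit theorem of \citet{Rebolledo1980} in the following form; see also \citet[Theorem II.5.1]{ABGK1993}. Let $\psi^i_T$ be predictable $\R^\sfp$-valued processes with $E\int_0^T|\psi^i_T|^2\lambda^i\,dt<\infty$. If
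\begin{equation}
\sum_i\int_0^T(\psi^i_T)^{\otimes2}\lambda^i\,dt\to^p\Gamma
\qquad\text{and}\qquad
\sum_i\int_0^T|\psi^i_T|^21_{\{|\psi^i_T|>\epsilon\}}\lambda^i\,dt\to^p0
\label{eq:clt}
\end{equation}
for every $\epsilon>0$, then $\sum_i\int_0^T\psi^i_T\,d\tilde N^i\to^dN_\sfp(0,\Gamma)$.

\begin{lemma}
\label{lem:local}
\begin{description}
\item[(i)] $\Delta_T\to^dN_\sfp(0,\Gamma)$.
\item[(ii)] $\sup_{|u|\le K}|\partial^2\ell_T(u)+\Gamma|\to^p0$ for every $K>0$.
\item[(iii)] There are random variables $M_T\geq1$ with $\sup_TE[M_T]<\infty$ such that $|\partial\ell_T(u)|\le M_T(1+|u|)$ for all $u\in\R^\sfp$.
\end{description}
\end{lemma}

\begin{proof}
Let $\phi(t)$ be a fixed measurable function of $(\lambda_0(t),\X(t))$. Then
\begin{equation}
\frac1T\int_0^T\phi\,dt\to E[\phi(0)],
\qquad
\frac1T\int_0^T\phi\,dN\to E[\phi(0)\Lambda(0)]
\qquad\text{in }L^1,
\label{eq:lln}
\end{equation}
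provided that $E|\phi(0)|$, respectively $E|\phi(0)\Lambda(0)|$, is finite. Indeed, these two numbers bound the $L^1$ norms of the two averages, so by truncation we may take $\phi$ bounded. The first average then has variance at most $CT^{-1}\int_0^T\alpha(h)\,dh\to0$, by \eqref{eq:cov}. The second differs from $T^{-1}\int_0^T\phi\Lambda\,dt$ by a martingale term of variance $T^{-1}E[\phi(0)^2\Lambda(0)]\to0$.

Put $g^i(x)=\partial_\theta\log\rho^i(x,\theta^*)$, so that $g^i(x)\cdot u=x\cdot u^i-\sum_k\rho^k(x,\theta^*)\,x\cdot u^k$. Then
\[
|g^i(x)|\le2|x|,\qquad
\sum_i\rho^i(x,\theta^*)g^i(x)=0,\qquad
\sum_i\rho^i(x,\theta^*)g^i(x)^{\otimes2}={\sf J}(x,\theta^*).
\]
Moreover $\partial^2_\theta\log\rho^i=-{\sf J}$ for every $i$, and $|{\sf J}(x,\theta)|\le|x|^2$ by \eqref{eq:J}. In view of \eqref{eq:ratio},
\[
\Delta_T=\frac1{\sqrt T}\sum_i\int_0^Tg^i(\X)\,d\tilde N^i,
\qquad
\partial^2\ell_T(u)=-\frac1T\int_0^T{\sf J}(\X,\theta^*+T^{-1/2}u)\,dN.
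\]

(i) Take $\psi^i_T=T^{-1/2}g^i(\X)$. The first condition in \eqref{eq:clt} follows from \eqref{eq:lln}. The sum in the second has mean at most $4E[|\X(0)|^2\Lambda(0)1_{\{2|\X(0)|>\epsilon\sqrt T\}}]\to0$.

(ii) By \eqref{eq:lln}, $\partial^2\ell_T(0)\to^p-\Gamma$. By dominated convergence,
\[
E\sup_{|u|\le K}|\partial^2\ell_T(u)-\partial^2\ell_T(0)|
\le E\Big[\Lambda(0)\sup_{|\theta-\theta^*|\le K/\sqrt T}|{\sf J}(\X(0),\theta)-{\sf J}(\X(0),\theta^*)|\Big]\to0.
\]

(iii) Take $M_T=1+|\Delta_T|+T^{-1}\int_0^T|\X|^2\,dN$. The last term bounds $|\partial^2\ell_T|$ everywhere and has mean $E[|\X(0)|^2\Lambda(0)]$, while $E|\Delta_T|^2=\operatorname{tr}\Gamma$.
\end{proof}

\begin{lemma}
\label{lem:mean}
For every $L>0$ there is a constant $C$ such that $E[\Z_T(u)^{1/4}]\le C(1+|u|)^{-L}$ whenever $|u|\le R\sqrt T$.
\end{lemma}

\begin{proof}
Fix $T$ and $u$, let $\theta=\theta^*+T^{-1/2}u$, and put
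\[
d^i(x)=\sqrt{\rho^i(x,\theta)}-\sqrt{\rho^i(x,\theta^*)},\qquad
D(x)=\frac12\sum_id^i(x)^2,\qquad
G=\int_0^TD(\X)\Lambda\,dt.
\]
With $a^i=(\rho^i(\X,\theta)/\rho^i(\X,\theta^*))^{1/2}$, consider
\[
\mathcal E_t=\exp\Big(\sum_i\int_0^t\log a^i\,dN^i+\sum_i\int_0^t(1-a^i)\lambda^i\,ds\Big).
\]
As there are no common jumps, $d\mathcal E_t=\mathcal E_{t-}\sum_i(a^i-1)\,d\tilde N^i_t$. Also $\sum_i|a^i-1|\lambda^i\le2\Lambda$. Hence $\mathcal E$ is a positive local martingale, and $E[\mathcal E_T]\le1$. Since the ratios sum to one, $\sum_i(1-a^i)\lambda^i=D(\X)\Lambda$, so that $\mathcal E_T=\Z_T(u)^{1/2}e^G$. The Cauchy--Schwarz inequality gives
\begin{equation}
E[\Z_T(u)^{1/4}]=E\big[\mathcal E_T^{1/2}e^{-G/2}\big]\le E[e^{-G}]^{1/2}.
\label{eq:hellinger}
\end{equation}
This is at most $1$, so we may assume $|u|\geq1$.

We next bound $G$ from below. Let $m(x)>0$ be the minimum of $\rho^i(x,\theta')$ over $i\in\mathbb I$ and $|\theta'-\theta^*|\le R$. We have $x\cdot\theta^i=2\log\sqrt{\rho^i(x,\theta)}-2\log\sqrt{\rho^0(x,\theta)}$, so the mean value theorem for the logarithm yields, for $i\neq0$,
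\[
\big(x\cdot(\theta^i-\theta^{*i})\big)^2\le\frac{4(|d^i(x)|+|d^0(x)|)^2}{m(x)}\le\frac{16D(x)}{m(x)}.
\]
Therefore, with $\eta=u/|u|$,
\begin{equation}
G\geq\frac{|u|^2}T\int_0^T\gamma_\eta(t)\,dt,
\qquad
\gamma_\eta(t)=\frac1{16}\,m(\X(t))\Lambda(t)\max_i(\X(t)\cdot\eta^i)^2.
\label{eq:G}
\end{equation}
If $\gamma_\eta(0)$ vanished almost surely for some unit vector $\eta$, then \eqref{eq:J} would give $\eta\cdot\Gamma\eta=0$, contrary to [A3]. The continuous function $\eta\mapsto E[e^{-\gamma_\eta(0)}]$ thus has a maximum $q<1$ on the unit sphere, and $q$ does not depend on $T$ or $u$.

Now let $n=\lfloor|u|\rfloor$ and $h=T/n$. Since $|u|^2/T\geq1/h$, cutting $[0,T]$ into $n$ intervals of length $h$ in \eqref{eq:G} gives $G\geq h^{-1}\int_0^h\sum_{k=0}^{n-1}\gamma_\eta(s+kh)\,ds$. By Jensen's inequality and $n-1$ applications of \eqref{eq:cov},
\begin{equation}
E[e^{-G}]\le\frac1h\int_0^hE\Big[\prod_{k=0}^{n-1}e^{-\gamma_\eta(s+kh)}\Big]ds\le q^n+n\,\alpha(h).
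\label{eq:laplace}
\end{equation}
Finally $n^2\le R^2T$, that is, $h\geq n/R^2$. By [A2], the right-hand side of \eqref{eq:laplace} is at most $Cn^{-2L}$. Together with \eqref{eq:hellinger}, this proves the lemma.
\end{proof}

In the next lemma, the point is that the powers of $Y_T$ do not depend on $L$.

\begin{lemma}
\label{lem:path}
For every $L>0$ there are random variables $Y_T\geq1$ with $\sup_TE[Y_T]<\infty$ such that
\begin{equation}
\Z_T(u)\le Y_T^{4\sfp+4}(1+|u|)^{-L}\quad(u\in\overline{\U}_T),
\qquad
\int_{\U_T}\Z_T(u)\,du\geq Y_T^{-\sfp}.
\label{eq:path}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:mean} and Fubini's theorem, the variables
\[
S_T=\int_{|v|\le R\sqrt T}(3+|v|)^{\sfp+L/4}\,\Z_T(v)^{1/4}\,dv
\]
have bounded means. For $u\in\overline\U_T$, let $B_u$ be the ball with center $u$ and radius $1/(M_T(2+|u|))$, which is less than $1$. On this ball, $|v|\le R\sqrt T$ and $3+|v|\geq2+|u|$. By Lemma \ref{lem:local} (iii) we also have $|\partial\ell_T|\le M_T(2+|u|)$ there, hence $\Z_T(v)\geq e^{-1}\Z_T(u)$. Integrating over $B_u$, and over $B_0\subset\U_T$, we get
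\[
S_T\geq C^{-1}M_T^{-\sfp}(2+|u|)^{L/4}\,\Z_T(u)^{1/4},
\qquad
\int_{\U_T}\Z_T(v)\,dv\geq C^{-1}M_T^{-\sfp}.
\]
It suffices to take for $Y_T$ a large constant multiple of $S_T+M_T$.
\end{proof}

We can now prove the theorem. Let $w_T(u)=\varpi(\theta^*+T^{-1/2}u)/\varpi(\theta^*)$ on $\U_T$ and $w_T=0$ elsewhere. Then $C^{-1}\le w_T\le C$ on $\U_T$, and $\hat u^B_T=\int u\,w_T\Z_T\,du\big/\int w_T\Z_T\,du$.

\paragraph{Moments.}
Given $r\geq1$, put $k=(5\sfp+4)r$ and use \eqref{eq:path} with $L=k+\sfp+1$. For the QMLE, $\Z_T(\hat u^M_T)\geq\Z_T(0)=1$ gives $|\hat u^M_T|^k\le Y_T^{4\sfp+4}$. For the QBE, Jensen's inequality gives
\[
|\hat u^B_T|^k\le\frac{\int|u|^kw_T\Z_T\,du}{\int w_T\Z_T\,du}\le CY_T^{5\sfp+4}.
\]
In both cases $|\hat u^{\sf A}_T|^r\le CY_T$. Consequently
\begin{equation}
\sup_TE|\hat u^{\sf A}_T|^r<\infty\qquad(r\geq1,\ {\sf A}\in\{M,B\}).
\label{eq:moments}
\end{equation}

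\paragraph{Limit law.}
Put $\xi_T=\Gamma^{-1}\Delta_T$ and $\hat\Z_T(u)=\exp(\Delta_T\cdot u-\frac12u\cdot\Gamma u)$. By Lemma \ref{lem:local} (i), $\Delta_T=O_p(1)$. Lemma \ref{lem:local} (ii), Taylor's formula and the continuity of $\varpi$ then give, for every $K>0$,
\begin{equation}
\sup_{|u|\le K}|\partial\ell_T(u)-\Gamma(\xi_T-u)|\to^p0,
\qquad
\sup_{|u|\le K}|w_T(u)\Z_T(u)-\hat\Z_T(u)|\to^p0.
\label{eq:lan}
\end{equation}
By \eqref{eq:moments}, $\hat u^M_T=O_p(1)$. With probability tending to one, $\hat u^M_T$ therefore lies in the open set $\U_T$, and then $\partial\ell_T(\hat u^M_T)=0$. The first part of \eqref{eq:lan} shows that $\hat u^M_T-\xi_T\to^p0$.

For the QBE, use \eqref{eq:path} with $L=\sfp+2$. Since $Y_T$ and $\Delta_T$ are $O_p(1)$, both $w_T\Z_T$ and $\hat\Z_T$ are bounded on $\R^\sfp$ by $W_T(1+|u|)^{-\sfp-2}$ for some $W_T=O_p(1)$. Hence
\[
\varepsilon_T:=\int(1+|u|)\,|w_T\Z_T-\hat\Z_T|\,du\to^p0,
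\]
because the region $|u|>K$ contributes at most $CW_T/K$, with $C$ independent of $K$, and \eqref{eq:lan} handles the region $|u|\le K$. The function $\hat\Z_T$ is proportional to a Gaussian density with mean $\xi_T$, so $\int(u-\xi_T)\hat\Z_T\,du=0$ and
\[
|\hat u^B_T-\xi_T|=\frac{\big|\int(u-\xi_T)(w_T\Z_T-\hat\Z_T)\,du\big|}{\int w_T\Z_T\,du}
\le CY_T^{\sfp}(1+|\xi_T|)\,\varepsilon_T\to^p0.
\]

By Lemma \ref{lem:local} (i), $\hat u^M_T$ and $\hat u^B_T$ both converge in law to $\Gamma^{-1/2}\zeta$. By \eqref{eq:moments}, the variables $f(\hat u^{\sf A}_T)$ are uniformly integrable, and \eqref{eq:main} follows. \qed

\subsection{Proof of Theorem \ref{thm:repeated}}
\label{app:repeated}

In Appendix \ref{app:main}, take the time integrals over $I^{(1)}\cup\cdots\cup I^{(T)}$, and replace each mean $E[\phi(0)]$ by $E\int_{I^{(1)}}\phi\,dt$. The martingale computations are unchanged, since the integrands are only multiplied by a deterministic indicator.

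Mixing was used in two places, the first limit in \eqref{eq:lln} and the bound \eqref{eq:laplace}. Both concern the time integral of a function $\phi(t)$ of $(\lambda_0(t),\X(t))$, which now reads
\[
\sum_{k=1}^T\int_{I^{(k)}}\phi(t)\,dt=\int_0^T\bar\phi(s)\,ds,
\qquad
\bar\phi(s)=\int_{I^{(\lfloor s\rfloor+1)}}\phi(t)\,dt.
\]
The law of $\bar\phi(s)$ does not depend on $s$, and the mixing coefficient of $\bar\phi$ at lag $h\geq1$ is at most $\alpha^{\mathcal X}(\lfloor h\rfloor)$. The two arguments therefore apply to $\bar\phi$. In \eqref{eq:laplace} the constant becomes $q=\max_{|\eta|=1}E[e^{-\bar\gamma_\eta(0)}]$. It is less than $1$, because $\bar\gamma_\eta(0)$ is continuous in $\eta$ by [C1$'$] and is not almost surely zero by [C3]. The rest of the proof is the same. \qed

\end{document}
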